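\documentclass[preprint]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Convergence time of damped CDMA detection dynamics at low load or large inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We follow the hard-decision parallel interference canceller with an inertia term $\lambda$ to its last stage, for a code-division multiple-access channel with $K$ users, $N$ chips, Gaussian spreading codes and a fixed positive noise level. We prove that, with high probability, it reaches a fixed point after $K/\sqrt N$ stages, and that $K^2/(Nt)$ decision changes remain after an intermediate stage $t$. Both laws are two-sided up to powers of $\ln K$. They hold at every fixed load $\beta=K/N$ if $\lambda$ is a large constant times $\sqrt{\ln\ln K}$. They also hold for $K^{-1/3}\le\beta\le(\ln K)^{-\kappa_0}$, with $\kappa_0$ a large constant, if $\lambda$ is any positive constant times $\sqrt\beta$. When load and inertia are both fixed, with small load or large inertia, we prove the lower bound $\sqrt K/(\ln K)^{O(1)}$ for the variant that revises each decision at most once.
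\end{abstract}

\maketitle

\section{Introduction}

In code-division multiple access (CDMA), $K$ users share a channel of $N$ chips, and a base station must recover their bits from a noisy superposition. The parallel interference canceller (PIC) \cite{VA} does this in stages. It estimates the interference from the current decisions, subtracts it, and decides again. The delay of the detector is proportional to the number of stages.

Tanaka calculated the performance of optimal detection by the replica method \cite{Tanaka}. Tanaka and Okada described the PIC approximately by density evolution \cite{TO}. Mimura and Okada derived its exact large-system dynamics by generating functional analysis (GFA), and observed oscillation at high load \cite{MO}. Equations of this type have since been proved for broad classes of iterations \cite{CCM,DGPZ}. They take $K\to\infty$ at a fixed stage, so they do not tell us when a finite detector stops.

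A standard remedy for oscillation is inertia: a decision changes only when the evidence against it exceeds a threshold. This device appears in likelihood ascent search \cite{Sun}, in the generalized power method \cite{LYSM}, and in parallel Ising machines \cite{Zhu}. Enough inertia forces the likelihood to increase, but this does not determine the order of the convergence time. For related spin models, power-law relaxation has long been seen numerically \cite{GDM}.

In this paper we determine the convergence time, up to powers of $\ln K$, for Gaussian codes at fixed positive noise. It is $K/\sqrt N$, and the number of decision changes still to come decays as $1/t$. We need either a load between $K^{-1/3}$ and an inverse power of $\ln K$, with inertia proportional to the square root of the load, or a fixed load with inertia a large multiple of $\sqrt{\ln\ln K}$. When both are fixed, and the load is small or the inertia large, we obtain only the lower bound, for a detector that revises each decision at most once. We know of no earlier rigorous determination of these exponents for a hard-decision iteration on a dense random matrix.

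The closest earlier result concerns amorphous solids. In the H\'ebraud--Lequeux equation \cite{HL}, stresses diffuse at a rate proportional to the rate at which they cross a threshold. Sollich, Olivier and Bresch \cite{SOB} found by formal expansion that this rate decays as $t^{-2}$; see also \cite{PFS}. Our $1/t$ law is the integrated form of that decay. In their model independent noise is postulated and the system is infinite. Here the noise comes from one fixed matrix, the users are correlated, and finite-size fluctuations end the process. We also borrow the picture of a pseudogap at the threshold \cite{MW} and the Gaussian conditioning method \cite{Bolt,BM,LW}.

\section{System model}

The received signal is $y=Ab+\sigma\mathbf n$. Here $b\in\{-1,1\}^K$, the $N\times K$ code matrix $A$ has independent $N(0,1/N)$ entries, $\mathbf n$ is an independent standard Gaussian vector, and $\sigma>0$ is fixed. The load is $\beta=K/N$. By symmetry we take $b=\one$.

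The \emph{damped PIC} with inertia $\lambda\ge0$ starts from $\hat b(0)=\sgn(A^{\sf T}y)$ and iterates
\begin{equation}
u(t)=\hat b(t)+A^{\sf T}(y-A\hat b(t)),\qquad
\hat b(t+1)=\sgn\bigl(u(t)+\lambda\hat b(t)\bigr).
\end{equation}
For unit-norm codes and $\lambda=0$ this is the rule of \cite{MO}. In general it is projected gradient descent on the hypercube with step $1/(1+\lambda)$. The \emph{single-revision PIC} uses the same rule, but freezes each decision after its first change. For either detector, $T$ is the first $t$ with $\hat b(t+1)=\hat b(t)$, and $\mathcal N(t)$ is the number of decision changes after stage $t$.

Put $\ell=\ln K$ and $\nu=\lambda/\sqrt\beta$. We let $K\to\infty$ in one of three regimes.
\begin{itemize}
\item[(A)] $\beta>0$ is fixed, and $\lambda=\Lambda\sqrt{\ln\ell}$ with a constant $\Lambda\ge\Lambda_0(\beta,\sigma)$.
\item[(B)] $K^{-1/3}\le\beta\le\ell^{-\kappa_0}$, and $\nu\ge0$ is constant.
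\item[(C)] $\beta>0$ and $\lambda\ge0$ are fixed, and either $\beta\le\beta_0(\sigma)$ or $\lambda\ge\lambda_0(\beta,\sigma)$.
\end{itemize}
The constants $\Lambda_0,\kappa_0,\lambda_0$ are sufficiently large, and $\beta_0>0$ is sufficiently small.

The positive constants $c,C$ depend only on $\sigma$ and on an upper bound for $\beta$. The letter $L$ stands for $\ell^C$. All three may change from line to line, and $K$ is large in terms of all fixed parameters. We write $h_\pm=\max(\pm h,0)$ and $\varphi(v,h)=(2\pi v)^{-1/2}e^{-h^2/2v}$.

All estimates are asserted on an event of probability tending to one. Each use of a Gaussian, Chernoff or martingale tail bound fails with probability smaller than every power of $K$, so polynomially many can be imposed at once. In particular, a count of conditionally independent events with conditional mean $\mu$ lies between $\mu/2-C\ell^2$ and $2\mu+C\ell^2$.

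We use two matrix bounds \cite[Theorems 4.4.5 and 4.6.1]{Ver}. An $m\times m'$ matrix with independent centred Gaussian entries of variance at most one has norm at most $C(\sqrt m+\sqrt{m'}+v)$, except with probability $2e^{-v^2}$. Also, $J=(A^{\sf T}A-{\rm Id})/\sqrt\beta$ satisfies $\|J\|+2\le C_0$ for a constant $C_0$, except with probability $2e^{-K}$.

\section{Finite-size analysis}

In this section the detector is the single-revision PIC. We compare it with the damped PIC in Sec.~\ref{sec:second}.

\subsection{Effective process}

Put $x=\hat b(0)$, and define the margin of user $j$ by
\[
h_j(t)=\frac{\lambda+x_ju_j(t)}{2\sqrt\beta}.
\]
Let $U_{-1}$ be the set of all users. The users revised after stage $t$ form the set $F_t=\{j\in U_{t-1}:h_j(t)<0\}$, and we put $U_t=U_{t-1}\setminus F_t$. For $k\in F_t$ we call $o_k=-h_k(t)$ the overshoot. If $d_t$ equals $x$ on $F_t$ and zero elsewhere, then
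\begin{equation}
h_j(t+1)=h_j(t)+x_j(Jd_t)_j .\label{eq:h}
\end{equation}
We set
\[
\ve_t=|F_t|/K,\qquad \tau_t=\sum_{r<t}\ve_r,\qquad
\bar T=\min(T,\lfloor\sqrt K\rfloor),\qquad p_t=\tau_{\bar T}-\tau_t .
\]

We reveal $A$ as the detector uses it. Apply Gram--Schmidt to $\one,x,d_0,d_1,\dots$ to obtain $e_1,e_2,e_3,\dots$, so that $d_t$ has index $t+3$. These vectors are independent as long as unrevised users of both signs remain, which Lemma~\ref{lem:init} will ensure. Let $\Pi_i$ project onto the span of $e_1,\dots,e_i$. Put $q_0=\mathbf n/\|\mathbf n\|$. Write the component of $Ae_i$ orthogonal to $q_0,\dots,q_{i-1}$ as $\chi_iq_i$, with $\chi_i>0$ and $\|q_i\|=1$.

Reveal $\mathbf n,A^{\sf T}q_0,Ae_1,A^{\sf T}q_1,Ae_2,\dots$ in this order. Each direction is determined before it is used. The compression of $A$ to the unused directions therefore remains an independent Gaussian matrix. Hence $A^{\sf T}q_0=g_0/\sqrt N$ and
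\[
A^{\sf T}q_i=\chi_ie_i+\gamma_i/\sqrt N,\qquad \gamma_i=g_i-\Pi_ig_i ,
\]
where $g_i$ is a standard Gaussian vector independent of everything revealed before it. We continue the sequence $g_i$ independently after the detector stops. The variable $N\chi_i^2$ is chi-square with $N-i$ degrees of freedom, so $|\chi_i^2-1|\le L/\sqrt N$ for $i\le\bar T+2$.

If $\Pi_md=d$, then $Ad$ lies in the span of $q_0,\dots,q_m$. Expanding $A^{\sf T}Ad$ gives the exact formula
\begin{equation}
(Jd)_j=\frac1K\sum_{i=0}^m\sum_k z_i(j)^{\sf T}H_iz_i(k)\,d(k),\label{eq:J}
\end{equation}
\[
z_i(j)=\begin{pmatrix}\sqrt K e_i(j)\\ \gamma_i(j)\end{pmatrix},\qquad
H_i=\begin{pmatrix}(\chi_i^2-1)/\sqrt\beta&\chi_i\\ \chi_i&\sqrt\beta\end{pmatrix}.
\]
Here $e_0=0$, $\gamma_0=g_0$ and $\chi_0=1$. Note that $\|H_i\|\le C$ and $\langle\gamma_m,d\rangle=0$.

\begin{lemma}\label{lem:init}
(i) Each sign is taken by at least $cK$ entries of $x$.

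(ii) We have $h_j(0)=\mu_j+a\xi_j+O(L/\sqrt K)$, where $c\le a\le1$ and $\xi$ is a standard Gaussian vector independent of $(\mu,a)$. Let $\rho(h)=K^{-1}\sum_j\varphi(a^2,h-\mu_j)$, and let $\varrho$ be its minimum on $[-C_0,C_0]$. Then $\rho\le L\varrho$ on this interval, and $\varrho\ge c\sqrt\beta e^{-C\nu^2}$.

(iii) At least $K\varrho\sqrt{\ve_0}/4$ users have $0\le h_j(0)\le\sqrt{\ve_0}$, and at most $LK\ve_0$ have $h_j(0)\le C_0-1$. Moreover,
\[
\ve_0\ge\varrho/4,\qquad \tau_T\le L\ve_0,\qquad \tau_T\le\eta:=C\sqrt\beta e^{-c\nu^2}.
\]
\end{lemma}

\begin{proof}
Equation \eqref{eq:J} with $d=\one$ gives
\[
(A^{\sf T}y)_j=1+\sigma g_0(j)+\sqrt\beta g_1(j)+O(L/\sqrt N),
\]
which proves (i). Next, $2h_j(0)=\nu+|(A^{\sf T}y)_j|/\sqrt\beta-x_j(Jx)_j$. Apply \eqref{eq:J} with $d=x$ and separate the term $i=2$. This gives the representation in (ii), with $\xi_j=-x_jg_2(j)$, $2a=\langle e_2,x\rangle/\sqrt K$, and
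\begin{equation}
\Bigl|2\mu_j-\nu-|1+\sigma g_0(j)|/\sqrt\beta\Bigr|\le C(1+|g_0(j)|+|g_1(j)|).\label{eq:mu}
\end{equation}
Thus at least $cK\sqrt\beta$ users have $|\mu_j|\le\nu+C$, which gives the lower bound on $\varrho$.

At most $LK\sqrt\beta$ users have $\mu_j\le\ell$, so $\rho\le L\sqrt\beta$ on $[-C_0,C_0]$. This proves $\rho\le L\varrho$ in (B) and (C). In (A), split the sum defining $\rho(h)$ according to whether $|h-\mu_j|\le v$. For $h,h'\in[-C_0,C_0]$ and $v\ge1$ this gives $\rho(h)\le e^{Cv}\rho(h')+Ce^{-v^2/2}$. Take $v=(\ln\ell)^{2/3}$. The last term is then smaller than every power of $\ell$, hence smaller than $\varrho$, and $e^{Cv}\le\ell$.

The two counts in (iii) and the bound on $\ve_0$ follow from (ii) and Chernoff's bound, applied for every possible value of $\ve_0$. Let $F=\bigcup_tF_t$ and $d=\sum_td_t$. Summing $h_k(t)<0$ over $k\in F_t$ and over $t$ gives
\[
\sum_{k\in F}h_k(0)\le-\tfrac12\langle d,Jd\rangle+\tfrac12\sum_t\langle d_t,Jd_t\rangle\le\|J\|\,|F|.
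\]
Hence $|F|\le\sum_j(C_0-1-h_j(0))_+$. Since $h_j(0)\ge-L$, this is at most $LK\ve_0$. By \eqref{eq:mu}, the $j$th summand is also at most
\[
\Bigl(C(1+|g_0(j)|+|g_1(j)|+|g_2(j)|)-\frac\nu2-\frac{|1+\sigma g_0(j)|}{2\sqrt\beta}\Bigr)_+ .
\]
These variables are independent and sub-Gaussian, with mean at most $C\sqrt\beta e^{-c\nu^2}$. The last bound follows.
\end{proof}

By the choice of the constants in the three regimes, we may assume
\begin{equation}
\varrho\ge K^{-1/5},\qquad \eta\ln^2(e/\varrho)\le c_* ,\label{eq:small}
\end{equation}
with $c_*$ as small as we wish. In particular, $cK$ users of each sign are never revised. In (A) and (B) we may further assume
\begin{equation}
\eta\le1/L\quad\text{for any prescribed }L.\label{eq:smaller}
\end{equation}

\begin{lemma}\label{lem:step}
For $t<\bar T$ and $j\in U_t$,
\begin{equation}
h_j(t+1)=h_j(t)+D_j(t)+a_t\xi_j(t)+O\bigl(L\sqrt{\ve_t/K}\bigr).\label{eq:step}
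\end{equation}
Here $D(t)$ and $a_t$ are known at stage $t$, the vector $\xi(t)$ is standard Gaussian and independent of the past, and $\ve_t/2\le\ve_t-C\ve_t^2\le a_t^2\le\ve_t$. The drift is $D_j(t)=\sum_{k\in F_t}M_{jk}$, for a matrix $M$ all of whose submatrices satisfy
\begin{equation}
\|M_{I,F}\|^2\le LK^{-2}(|I|+\sqrt K)(|F|+\sqrt K).\label{eq:M}
\end{equation}
Fewer than $\max(\varrho^2|F_t|,\ell)$ users $j\in U_t$ have $|D_j(t)|>a_t$.
\end{lemma}

\begin{proof}
Every vector in the range of $\Pi_{t+3}$ is constant on each of the two sign classes of $U_t$. Therefore
\begin{equation}
(\Pi_{t+3})_{jj}\le C/K\qquad(j\in U_t,\ t\ge-1).\label{eq:lev}
\end{equation}
It follows that $|\gamma_i(j)-g_i(j)|\le L/\sqrt K$ for $j\in U_t$ and $i\le t+3$.

Use \eqref{eq:J} in \eqref{eq:h}. The term $i=t+3$ gives the last two terms of \eqref{eq:step}, with $\xi_j(t)=x_jg_{t+3}(j)$ and $a_t=\langle e_{t+3},d_t\rangle/\sqrt K$. The bounds on $a_t$ hold because $F_t\subset U_{t-1}$, so that $\|\Pi_{t+2}d_t\|^2\le C|F_t|^2/K$.

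For $k\in F_t$ with $t<\bar T$, let $Z_k$ list the $z_i(k)$ with $i\le t+2$, padded with zeros. For the other users, list all $i\le\bar T+1$. With $H={\rm diag}(H_i)$, the remaining terms give the drift with $M_{jk}=x_jx_kZ_j^{\sf T}HZ_k/K$.

By \eqref{eq:lev}, $Z_j$ differs by a vector of norm at most $C$ from an initial segment of $(g_i(j))_{i\le\sqrt K+2}$. There are at most $K^{2m}$ choices of $m$ users together with their segment lengths. The Gaussian norm bound and a union bound show that the matrix with rows $Z_j$, $j\in I$, has squared norm at most $C(|I|\ell+\sqrt K)$. This proves \eqref{eq:M}.

At a single stage all segments may be cut at the same length, so $\ell$ improves to $\ln(eK/|I|)$. Hence, for $I\subset U_t$,
\[
\frac{\sum_{j\in I}D_j(t)^2}{|I|\ve_t}\le
C\Bigl(\ln\frac{eK}{|I|}+\frac{\sqrt K}{|I|}\Bigr)\Bigl(\ve_t\ln\frac e{\ve_t}+\frac1{\sqrt K}\Bigr).
\]
If $|I|\ge\max(\varrho^2|F_t|,\ell)$, the right side is at most $Cc_*+o(1)<1/2$ by \eqref{eq:small}. This proves the last claim.
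\end{proof}

\subsection{Successive stages}

A stage that pushes many margins below zero also leaves many just above zero. The activity therefore cannot stop abruptly.

\begin{lemma}\label{lem:mirror}
Let $t_0=\lceil\log_2\ell\rceil$. There is a constant $c_1\in(0,1)$ with the following properties.

(i) $\bar T>t_0$ and $\ve_{t_0}\ge\varrho^2/L$.

(ii) If $t_0\le t<\bar T$ and $|F_t|\ge\ell^5$, then $\ve_{t+1}\ge c_1\ve_t$, and at least $c|F_t|$ users $k\in F_{t+1}$ have $c_1\ve_t/4\le o_k^2\le c_1\ve_t$.

(iii) For every $t<\bar T$,
\[
K^{-1}\sum_{k\in F_{t+1}}o_k^2\le C\ve_t\ve_{t+1}+L\ve_t\bigl((\ve_t+\ve_{t+1})^2+1/K\bigr).
\]
\end{lemma}

\begin{proof}
Let $Y_t$ count the users $j\in U_t$ with $h_j(t)\le\sqrt{\ve_t}$. Suppose $Y_t\ge\max(4\varrho^2|F_t|,\ell^3)$. By Lemma~\ref{lem:step}, at least half of these users have $|D_j(t)|\le a_t$. Then \eqref{eq:step} gives, for each fixed $\alpha\in(0,1]$,
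\begin{equation}
\#\{k\in F_{t+1}:\alpha\ve_t/4\le o_k^2\le\alpha\ve_t\}\ge c(\alpha)Y_t .\label{eq:land}
\end{equation}

For $t\ge1$ put $r_t=\min(1,\ve_t/\ve_{t-1})$. Suppose that
\begin{equation}
r_t\ge4\varrho^2,\qquad |F_t|\sqrt{r_t}\ge\ell^4.\label{eq:hyp}
\end{equation}
Write $a=a_{t-1}$, $m_j=h_j(t-1)+D_j(t-1)$ and $w=a\sqrt{r_t}\le\sqrt{\ve_t}$. The error in \eqref{eq:step} is less than $w/4$. By Lemma~\ref{lem:step}, at least half of the users in $F_t$ have $m_j\ge-a$. For deterministic $m\ge-a$ and $0<w\le a$, a standard Gaussian $\xi$ satisfies
\[
\Pr(w/4\le m+a\xi\le w/2)\ge c\,(w/a)\Pr(m+a\xi<w/4).
\]
Apply Chernoff's bound to both sides, for every possible value of $r_t$. We get $Y_t\ge c|F_t|\sqrt{r_t}$. Thus \eqref{eq:land} applies, and $r_{t+1}\ge c_2\sqrt{r_t}$ for a constant $c_2\le1$.

At $t=0$, Lemma~\ref{lem:init} and \eqref{eq:land} give $r_1\ge c_2r_*$, where $r_*=\varrho/(4\sqrt{\ve_0})$. Induction gives, for $1\le t\le t_0$,
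\[
r_t\ge c_2^2\,r_*^{2^{1-t}},\qquad \ve_t\ge c_2^{2t}r_*^2\ve_0\ge\varrho^2/L .
\]
These bounds and \eqref{eq:small} verify \eqref{eq:hyp} at each step. This proves (i), and shows that $r_{t_0}\ge c_1:=c_2^2e^{-2}$.

For $t>t_0$, the condition $|F_t|\ge\ell^5$ implies $r_t\ge c_1$. Indeed, either $|F_{t-1}|<\ell^5$ and $r_t=1$, or by induction $r_t\ge c_2\sqrt{c_1}\ge c_1$. So \eqref{eq:hyp} holds, and (ii) follows from \eqref{eq:land}.

For (iii), let $m_j=(h_j(t)+D_j(t))_+$, and let $\delta=L\sqrt{\ve_t/K}$ bound the error in \eqref{eq:step}. Then
\[
o_k\le|D_k(t)|+(m_k+a_t\xi_k(t))_-+\delta .
\]
Conditionally on being positive, the middle term is stochastically at most $a_t|\xi|$. By an exponential moment bound, the sum of its squares over $U_t$ is at most
\[
Ca_t^2\Bigl(\sum_{j\in U_t}\Pr(m_j+a_t\xi<0)+\ell^2\Bigr).
\]
Each probability is at most $2\Pr(m_j+a_t\xi<-\delta)+K^{-2}$, and the latter event forces $j\in F_{t+1}$. The sum is therefore at most $C\ve_t(|F_{t+1}|+\ell^2)$. Finally, \eqref{eq:M} bounds $\sum_{k\in F_{t+1}}D_k(t)^2$ by $L(\ve_t+\ve_{t+1}+K^{-1/2})^2K\ve_t$.
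\end{proof}

\subsection{Balance equations}

We now use $\tau_t$ as time. Generate the noise from independent Brownian motions by
\[
a_t\xi_j(t)=B_j(\tau_{t+1})-B_j(\tau_{t+1}-a_t^2).
\]
This is legitimate because $\tau_{t+1}$ and $a_t$ are known at time $\tau_t$. A user is \emph{active} up to and including its revision time. While active, its margin is interpolated by an adapted path $X_j$ with $X_j(\tau_t)=h_j(t)$. The path follows $B_j$ except for three jumps in each step:
\begin{itemize}
\item the drift $D_j(t)$, just after $\tau_t$;
\item a correction of size at most $L\ve_t$ at $\tau_{t+1}-a_t^2$, which cancels the Brownian increment since $\tau_t$;
\item a correction of size at most $L\sqrt{\ve_t/K}$ at $\tau_{t+1}$.
\end{itemize}
Since $a_t^2\ge\ve_t/2$ and $\ve_t\ge1/K$, the sizes of the corrections add up to at most
\begin{equation}
L(\tau_t-\tau_s)\ \text{ on }(\tau_s,\tau_t],\qquad L(P+K^{-1/2})\ \text{ on }[\tau_t-P,\tau_t].\label{eq:corr}
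\end{equation}

Let $\psi_0(v,h)={\rm E}(h+\sqrt v\xi)_-$ and $\psi_n=(-\partial_h)^n\psi_0$. Then $\partial_v\psi_n=\psi_{n+2}/2$, $\psi_2=\varphi$ and $\psi_3=h\varphi/v$. For $1\le n\le8$, and for $n=0$ when $h\ge0$,
\begin{equation}
|\psi_n(v,h)|\le Cv^{(1-n)/2}e^{-h_+^2/4v}.\label{eq:psi}
\end{equation}
Define $\Psi_n(t,\theta)=K^{-1}\sum_{j\in U_t}\psi_n(\theta,h_j(t))$. The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:bal}
Let $1\le t\le\bar T$, $0\le s\le t$, $0\le n\le5$ and $\max(\ve_t,1/K)\le\theta\le1$. Put $v_r=\tau_t+\theta-\tau_r$. Then
\begin{equation}
|\Psi_n(s,v_s)|\le Lv_s^{(3-n)/2},\label{eq:size}
\end{equation}
and
\begin{multline}
\Psi_n(t,\theta)+\frac1K\sum_{s<r\le t}\sum_{k\in F_r}\psi_n(v_r,-o_k)\\
=\Psi_n(s,v_s)+O\Bigl(L\max_{\theta\le v\le v_s}v^{1-n/2}(v+K^{-1/2})\Bigr).\label{eq:bal}
\end{multline}
\end{lemma}

In this time scale, users are revised at unit rate. The stationary density with unit flux is $2h$, for which $\Psi_2$ would equal $\sqrt{2\theta/\pi}$. We therefore study the excess
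\[
E_t(\theta)=\Psi_2(t,\theta)-\sqrt{2\theta/\pi}.
\]
Take $n=4$ and $s<t$, and compare each $F_r$ with a unit flux at $h=0$ during $[\tau_r,\tau_{r+1}]$. Treating $F_t$ as an error, we obtain
\begin{equation}
E_t'(\theta)=-\varphi(v_{s+1},0)-\sum_{s<r<t}Q_r(\theta)
+O\Bigl(\frac L{\sqrt{v_s}}+\frac L{\theta\sqrt K}+\frac{\ve_t}{\theta^{3/2}}\Bigr),\label{eq:even}
\end{equation}
where
\[
Q_r(\theta)=\frac1K\sum_{k\in F_r}\partial_v\varphi(v_r,o_k)-\int_{v_{r+1}}^{v_r}\partial_v\varphi(v,0)\,dv .
\]
Insert $\partial_v\varphi(v,h)=-(4\pi)^{-1}\int z^2\cos(zh)e^{-vz^2/2}dz$ and use $v_r-v_{r+1}=\ve_r$. This shows that \emph{each $Q_r$ is nonnegative and nonincreasing in $\theta$}. Taylor's formula gives
\begin{equation}
Q_r(\theta)\le CV_r\,v_{r+1}^{-5/2},\qquad V_r=\ve_r^2+\frac1K\sum_{k\in F_r}o_k^2 .\label{eq:Q}
\end{equation}

\subsection{Lower bound}

\begin{proposition}\label{prop:low}
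In each regime, $T\ge\varrho\sqrt K/L$. If $T\le\sqrt K$, then also $p_t\ge\varrho^2/(Lt)$ for $1\le t\le\varrho\sqrt K/L$.
\end{proposition}

The idea is to measure the final density of margins in two ways. The odd function $\psi_3$ detects the overshoots at first order, while the even function $\psi_2$ detects them only at second order. The two measurements can agree only if the steps are small.

\begin{proof}
We may assume $T=\bar T$, so $\ve_T=0$. Let $L_*$ be a sufficiently large power of $\ell$. Put $\theta_1=L_*/K$ and $\bar p_r=p_r+\theta_1$. Lemma~\ref{lem:mirror}(ii) gives
\begin{equation}
\bar p_r\le C\bar p_{r+1}\qquad(t_0\le r<T).\label{eq:ratio}
\end{equation}
Let $t_1$ be the first stage with $p_{t_1}\le\varrho^2/L_*$, and put $P_0=p_{t_1}$. Then $t_1>t_0$ and $P_0\ge c\varrho^2/L_*$.

In Steps 1--4, $P,P',P''$ range over the scales $2^i\theta_1\le2P_0$ with $i\ge0$, and $\theta\le16P_0$. Define
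\[
\omega(P)=P^{-3/2}\sum_{r\ge t_1:\ P\le\bar p_r<2P}\ve_r^{3/2},\qquad
f(\theta)=\sqrt{\theta/P_0}+\frac1{\sqrt{K\theta}},
\]
\[
S(\theta)=\Psi_3(T,\theta),\qquad
\Omega(\theta)=\frac1K\sum_{r>t_1}\sum_{k\in F_r}\psi_3(p_r+\theta,o_k).
\]
Our aim is $\omega\le Lf$. Stages with $|F_r|<\ell^5$ contribute at most $2(\ell^5/KP)^{1/2}$ to $\omega(P)$. For every other stage $r\ge t_1$, call the users of $F_{r+1}$ supplied by Lemma~\ref{lem:mirror}(ii) \emph{marked}. They satisfy $c\ve_r\le o_k^2\le p_{r+1}$.

\emph{Step 1: the sum of the $\omega(P)$ is bounded.}
In this step $L$ does not depend on $L_*$. Integrate \eqref{eq:even} from $1/K$, with $(s,t)=(t_1,T)$. By \eqref{eq:size} and $Q_r\ge0$, we get $E_T(\theta)\le L\sqrt\theta f(\theta)$. For large $L_*$ it follows that
\[
S(\theta_1)\le C\theta_1^{-1/2}\Psi_2(T,2\theta_1)\le C .
\]
Since $\psi_3$ is odd and $\Psi_3\ge0$, equation \eqref{eq:bal} with $n=3$ gives
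\[
\Omega(\theta_1)\le S(\theta_1)+L\bigl(\sqrt{P_0}+(K\theta_1)^{-1/2}\bigr)\le C .
\]
The users marked by stage $r$ contribute at least $c(\ve_r/\bar p_r)^{3/2}$ to $\Omega(\theta_1)$. Hence
\begin{equation}
\sum_P\omega(P)\le C.\label{eq:sum}
\end{equation}
From now on $L_*$ is fixed, and $L$ may depend on it.

\emph{Step 2: the even measurement.}
Put $\zeta(v,v')=\min(v/v',v'/v)^{1/2}$ and
\[
R(\theta)=\sum_P\zeta(P,\theta)\,\omega(P)^{4/3}+Lf(\theta).
\]
The function $\sqrt\theta R(\theta)$ is nondecreasing, and $R$ changes by a bounded factor when $\theta$ doubles. Since $P_0\le1/L_*$, Lemma~\ref{lem:mirror}(iii) gives $V_r\le C(\ve_{r-1}^2+\ve_r^2)+L\ve_{r-1}/K$ for $r>t_1$. On each scale use $\sum\ve_r^2\le(\sum\ve_r^{3/2})^{4/3}$. With \eqref{eq:ratio} this yields
\begin{equation}
\sum_{r>t_1}V_r\,\bar p_r^{-2}\zeta(\bar p_r,\theta)\le CR(\theta).\label{eq:V}
\end{equation}
By \eqref{eq:Q}, $\int_{\theta_1}^\theta Q_r\le C\sqrt\theta\,V_r\bar p_r^{-2}\zeta(\bar p_r,\theta)$ for $\theta\ge\theta_1$. Integrating \eqref{eq:even} from $\theta_1$, and using \eqref{eq:size} on $[1/K,\theta_1]$, we find
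\[
|E_T(\theta)|\le C\sqrt\theta R(\theta)\qquad(\theta\ge1/K).
\]

For $h>0$ we have
\[
\int_0^\theta\psi_3(v,h)\,dv=\sqrt{\frac2\pi}\int_0^\theta\frac{\varphi(v,h)}{\sqrt{\theta-v}}\,dv ,
\]
because both sides have Laplace transform $z^{-1}e^{-h\sqrt{2z}}$. Sum this over $U_T$ and divide by $K$. The main term $\sqrt{2v/\pi}$ contributes exactly $\theta$. The range $v<1/K$ is controlled by $\int_0^{1/K}\Psi_2(T,v)dv=2\Psi_0(T,1/K)\le LK^{-3/2}$. Thus $\int_0^\theta S=\theta+O(\theta R(\theta))$ for $\theta\ge\theta_1$. By the mean value theorem, there is $\theta^\sharp\in[\theta,2\theta]$ with
\begin{equation}
|S(\theta^\sharp)-1|\le CR(\theta).\label{eq:S}
\end{equation}

\emph{Step 3: comparison with the odd measurement.}
Lemma~\ref{lem:bal} with $n=5$ gives $|(S-\Omega)'(\theta)|\le Lf(\theta)/\theta$. For $P\le P'$, take $\theta=P^\sharp$ and $\theta'=(4P')^\sharp$. By \eqref{eq:S},
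\[
\Omega(\theta)-\Omega(\theta')\le C\bigl(R(P)+R(P')\bigr).
\]
We bound the left side from below, using $\partial_v\ln\psi_3(v,o)=(o^2/v-3)/(2v)$.

Consider a user marked by a stage $r$ with $P\le\bar p_r<2P'$, and put $v=p_{r+1}+\theta$. Then $o_k^2\le v\le3\bar p_r$ and $\theta'-\theta\ge v/2$. Its term $\psi_3$ therefore decreases by at least $c\sqrt{\ve_r}\,\bar p_r^{-3/2}$.

The term of an arbitrary user $k\in F_r$ can increase only if $o_k^2>\bar p_r$. The increase is then at most $Co_k\theta'^{-3/2}$ if $p_r\le\theta'$, and at most $Co_k\theta'p_r^{-5/2}$ otherwise. Both are at most $Co_k^2\bar p_r^{-2}\zeta(\bar p_r,\theta')$. By \eqref{eq:V}, all increases together contribute at most $CR(P')$. We conclude that
\begin{equation}
\sum_{P\le P''\le P'}\omega(P'')\le C\bigl(R(P)+R(P')\bigr).\label{eq:key}
\end{equation}

\emph{Step 4: solving the inequality.}
Fix a small constant $\delta$. There are at least $c\ell$ scales, and $Lf\le\delta$ on all but $O(\ln\ell)$ of them at either end. By \eqref{eq:sum}, $\sum_P(R-Lf)(P)\le C$. So within $O(\ln\ell)$ scales of each end there is one where $R\le2\delta$.

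By \eqref{eq:key}, $\omega\le C\delta$ between these two scales. Outside them $f\ge1/L$. Hence $\omega^{4/3}\le(C\delta)^{1/3}\omega+Lf$ on every scale.

Let $W=\max_P\omega(P)/f(P)^{3/4}$. We have $f\le C$ and $f(P')\le f(P)/\zeta(P,P')$. Therefore \eqref{eq:key} with $P'=P$ gives $W\le C\delta^{1/3}W+L$, so $W\le L$. Thus $\omega^{4/3}\le Lf$. A further use of \eqref{eq:key} gives $\omega\le Lf$.

\emph{Step 5: counting stages.}
For any real $P$ with $\varrho/\sqrt K\le P\le P_0$, we have shown that
\[
\sum_{r:\ p_r\le P}\ve_r^{3/2}\le L\bigl(P^2/\sqrt{P_0}+P/\sqrt K\bigr)\le LP^2/\varrho .
\]
Let $s$ be the first stage with $p_s\le P$. By \eqref{eq:ratio}, $p_s\ge cP$. Suppose that it takes $m$ further stages to halve $p_s$. H\"older's inequality gives $cP\le m^{1/3}(LP^2/\varrho)^{2/3}$, so $m\ge\varrho^2/(LP)$. Hence $p_t\ge cP$ whenever $t<\varrho^2/(LP)$. Taking $P=\varrho/\sqrt K$ proves the first claim. Taking $P=\varrho^2/(Lt)$, with a larger $L$, proves the second.
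\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{prop:up}
In regimes (A) and (B),
\begin{equation}
\ve_t\ge\min(p_t,\ p_t^2/\ve_0^2)/L\qquad(t<\bar T).\label{eq:speed}
\end{equation}
Consequently $T\le L\ve_0\sqrt K<\sqrt K$, and $p_t\le L\ve_0^2/t$ for $L\le t\le T$.
\end{proposition}

\begin{proof}
The case $t=0$ of \eqref{eq:speed} follows from Lemma~\ref{lem:init}, and $t=\bar T-1$ is trivial. Let $1\le t<\bar T-1$, and write $\ve=\ve_t$ and $p=p_t$.

\emph{The excess is negative on large scales.}
Let $\ve_0^2\le\theta\le\eta$ and $F=\bigcup_{r<t}F_r$. For $j\in U_t$, Lemma~\ref{lem:init} and \eqref{eq:corr} give
\[
h_j(t)=\mu_j+a\xi_j+B_j(\tau_t)+(M\one_F)_j+O(L\ve_0).
\]
Take $w=L\sqrt\theta$ with $L$ large. By \eqref{eq:M}, the set $I$ on which $|(M\one_F)_j|>w$ satisfies $|I|\le(|I|+\sqrt K)/2$, so $|I|\le\sqrt K$. Every other user of $U_t$ with $h_j(t)\le\ell\sqrt\theta$ has $|\mu_j+a\xi_j+B_j(\tau_t)|\le3w$.

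For each deterministic value of $\tau_t\le\eta$, these events are independent given $(\mu,a)$. Their expected number is at most $LK\varrho w$, by Lemma~\ref{lem:init}(ii) and \eqref{eq:smaller}. A union bound over $\tau_t$ and dyadic $w$ gives $\Psi_2(t,\theta)\le L\varrho$. Thus, for some $\theta_2=L\ve_0^2$,
\begin{equation}
E_t(\theta)\le-\sqrt\theta/2\qquad(\theta_2\le\theta\le\eta).\label{eq:neg}
\end{equation}

\emph{Concavity carries this to small scales.}
Suppose $\ve<\theta_2$. Integrate \eqref{eq:even} from $\ve$, with $s=0$. Since $v_0\ge\ve_0$, $\ve\ge1/K$ and $|E_t(\ve)|\le L\sqrt\ve$, we obtain
\[
E_t(\theta)=-G(\theta)+O\bigl(L\sqrt\ve+L\theta/\sqrt{\ve_0}\bigr),
\]
where $G$ is nonnegative and concave, with $G(\ve)=0$. Hence $G(\theta)\ge(\theta-\ve)G(\theta_2)/\theta_2$ on $[\ve,\theta_2]$. We bound $G(\theta_2)$ from below by \eqref{eq:neg}. By \eqref{eq:smaller}, $L/\sqrt{\ve_0}$ is negligible against $1/\sqrt{\theta_2}$. It follows that
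\begin{equation}
E_t(\theta)\le L\sqrt\ve-\tfrac14\min\bigl(\sqrt\theta,\ \theta/\sqrt{\theta_2}\bigr)\qquad(\ve\le\theta\le\eta).\label{eq:Eup}
\end{equation}
If $\ve\ge\theta_2$, this is immediate from \eqref{eq:neg}.

\emph{Future revisions bound the excess from below.}
Apply Lemma~\ref{lem:bal} with $n=0$ between stages $t$ and $\bar T-1$, taking $\theta=\ve_{\bar T-1}$. Since $\psi_0\ge0$ and $\psi_0(v,-o)\ge\sqrt{v/2\pi}$,
\[
\int_0^p\Psi_2(t,\theta)\,d\theta=2\Psi_0(t,p)\ge\sum_{t<r<\bar T}\ve_r\sqrt{2p_r/\pi}-Lp(p+K^{-1/2}).
\]
The sum is at least $\int_0^{p-\ve}\sqrt{2\theta/\pi}\,d\theta$. Therefore $\int_0^pE_t\ge-Lp(p+\sqrt\ve)$.

On the other hand, $\int_0^\ve E_t\le2\Psi_0(t,\ve)\le L\ve^{3/2}$. Comparing with \eqref{eq:Eup} gives
\[
\min\bigl(\sqrt p,\ p/\sqrt{\theta_2}\bigr)\le L\sqrt\ve+Lp .
\]
The last term is absorbed by the left side, by \eqref{eq:smaller}. This proves \eqref{eq:speed}.

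By \eqref{eq:speed}, $p_t$ falls below $\ve_0^2$ within $L$ stages. After that, $1/p_{t+1}\ge1/p_t+1/(L\ve_0^2)$, which gives the bound on $p_t$. Each stage before $\bar T$ revises at least one user, so $\bar T\le t+Kp_t$. Taking $t=\min(\bar T,\lceil\ve_0\sqrt K\rceil)$ gives $\bar T\le L\ve_0\sqrt K<\lfloor\sqrt K\rfloor$. Hence $T=\bar T$.
\end{proof}

\subsection{Absence of second revisions}\label{sec:second}

A revised user feels the reaction of the other users to its own change. This is the Onsager reaction of \cite{MO}. Inequality \eqref{eq:speed} shows that it is small for every user.

\begin{proposition}\label{prop:same}
In regime (A), and in regime (B) with $\nu>0$, the damped and single-revision PICs have the same trajectory.
\end{proposition}

\begin{proof}
Let $k\in F_t$. The damped PIC would revise $k$ again at a stage $t'>t$ only if $h_k(t')\ge\nu$. Since $h_k(t)<0$, it suffices by \eqref{eq:smaller} to show that $|\sum_{t\le r<t'}(Jd_r)_k|\le L\sqrt\eta$ for $t'\le T$.

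For $i\ge t+3$, the span of $x,d_0,\dots,d_{i-3}$ has an orthogonal basis consisting of the restrictions of $x$ to $F_0,\dots,F_{i-3},U_{i-3}$. The component of $\one$ orthogonal to this span has entries of modulus at most $2$. Its squared norm is at least $cK$, because $U_{i-3}$ contains $cK$ users of each sign. Hence
\[
1/|F_t|\le(\Pi_i)_{kk}\le1/|F_t|+C/K .
\]
With \eqref{eq:lev}, this gives $\|z_i(k)\|\le L$ for $i\ne t+3$, and $\|z_{t+3}(k)\|\le L/\sqrt{\ve_t}$.

Expand $(Jd_r)_k$ by \eqref{eq:J}. The term $i=r+3$ equals
\[
a_r\chi_{r+3}\gamma_{r+3}(k)+O\bigl(L\sqrt{\ve_r}\,|e_{r+3}(k)|\bigr).
\]
The first parts are conditionally Gaussian martingale increments with total variance at most $2\eta$. The second parts sum to at most $L\sqrt\eta$ by the Cauchy--Schwarz inequality. So these terms contribute at most $L\sqrt\eta$.

The terms $i\le r+2$ contribute at most
\[
L\sum_{r\ge t}\ve_r\bigl(r+3+\ve_t^{-1/2}\bigr)\le L\sum_rp_r+Lp_t/\sqrt{\ve_t}.
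\]
By Proposition~\ref{prop:up}, $\sum_rp_r\le L\eta$ and $p_t/\sqrt{\ve_t}\le L(\sqrt{p_t}+\ve_0)\le L\sqrt\eta$.
\end{proof}

\section{Results and discussion}

We now collect the estimates. Throughout, the codes are Gaussian and $\sigma>0$ is fixed. The exponent $\kappa$ may depend on the fixed parameters of the regime.

\begin{theorem}\label{thm:main}
In regime (A), and in regime (B) with $\nu>0$, there is a constant $\kappa$ such that the following holds with probability tending to one. The damped PIC changes no decision twice, and it reaches a fixed point at a stage $T$ with
\[
(\ln K)^{-\kappa}\frac K{\sqrt N}\le T\le(\ln K)^{\kappa}\frac K{\sqrt N}.
\]
For all $t$ with $(\ln K)^\kappa\le t\le(\ln K)^{-\kappa}K/\sqrt N$,
\[
(\ln K)^{-\kappa}\frac{K^2}{Nt}\le\mathcal N(t)\le(\ln K)^{\kappa}\frac{K^2}{Nt}.
\]
The same bounds hold for the single-revision PIC in (A) and (B), including $\nu=0$.
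\end{theorem}

\begin{theorem}\label{thm:fixed}
In regime (C), there is a constant $\kappa$ such that the single-revision PIC has $T\ge(\ln K)^{-\kappa}\sqrt K$ with probability tending to one.
\end{theorem}

\begin{proof}[Proof of both theorems]
By Lemma~\ref{lem:init}, $\varrho$ and $\ve_0$ lie within a power of $\ell$ of $\sqrt\beta$ in each regime. Also $\sqrt{\beta K}=K/\sqrt N$, and $\mathcal N(t)=Kp_t$ when $T=\bar T$. Proposition~\ref{prop:low} gives Theorem~\ref{thm:fixed}. Propositions~\ref{prop:low}--\ref{prop:same} give Theorem~\ref{thm:main}.
\end{proof}

Theorem~\ref{thm:main} separates two meanings of convergence. The bit error rate at stage $t$ differs from its final value by at most $\mathcal N(t)/K$, so it settles early. The decisions themselves keep changing for polynomially many stages. A receiver that waits until nothing changes needs $K^{1/2+o(1)}$ stages in regime (A), although only a vanishing fraction of its decisions is ever revised.

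The scale of $\lambda$ in regime (B) is the usual one. The standard condition for the likelihood to increase at every step is $1+\lambda\ge\|A\|^2$, and $\|A\|^2=1+(2+o(1))\sqrt\beta$ there. The theorem shows that any positive multiple of $\sqrt\beta$ already removes the oscillation. It also shows that changing this multiple does not change the exponents.

Three questions remain open. We have not proved the upper bound when load and inertia are both fixed. Our estimate of the correlations between users loses powers of $\ln K$, and Proposition~\ref{prop:up} needs \eqref{eq:smaller} to absorb them. Because Proposition~\ref{prop:same} depends on that bound, Theorem~\ref{thm:fixed} covers only the single-revision PIC. Second, the conditioning argument does not cover binary codes. Third, we make no claim about the undamped PIC with unrestricted revisions.

\section{Conclusions}

We replaced the large-system effective process of the PIC by a finite-size one and followed it to the last stage. For Gaussian codes at fixed positive noise, with low load or slowly growing inertia as in regimes (A) and (B), the damped PIC stops after $K/\sqrt N$ stages and relaxes as $1/t$, up to logarithmic factors. At fixed load and inertia in regime (C), the single-revision PIC needs at least $K^{1/2-o(1)}$ stages.

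\appendix

\section{Proof of the balance equations}\label{app}

We first show that few users come close to the threshold.

\begin{lemma}\label{lem:gap}
Let $1\le t\le\bar T$ and $P\ge\max(\ve_t,1/K)$. At most $LKP$ users are active with $X_j(\tau)\le\ell\sqrt P$ at some time $\tau\in[(\tau_t-P)_+,\tau_t]$.
\end{lemma}

\begin{proof}
Put $P'=\lceil L'KP\rceil/K$, where $L'$ is a large power of $\ell$. Let $w=\sqrt{P'}/\ell$ and $\tau^-=(\tau_t-P')_+$. We may assume that $P$ is smaller than any prescribed inverse power of $\ell$, since otherwise the claim is trivial.

Let $F$ be the union of the $F_r$ with $\tau^-\le\tau_r<\tau_t$, so $|F|\le KP'$. Call $j$ exceptional if some partial sum of $(M\one_{F_r})_j$ over these $r$ exceeds $\sqrt P$ in modulus. Each partial sum splits into at most $C\ell$ dyadic blocks of stages, and blocks of equal length are disjoint. By the Cauchy--Schwarz inequality and \eqref{eq:M}, the exceptional set $I$ satisfies
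\[
|I|P\le C\ell^2\|M_{I,F}\|^2|F|\le L(|I|+\sqrt K)(P+K^{-1/2})P .
\]
As $P$ is small, $|I|\le L\sqrt K(P+K^{-1/2})\le LKP$. For every other user, \eqref{eq:corr} shows that the accumulated jumps since $\tau^-$ stay below $w/2$ in modulus.

If $\tau^-=0$, then $\ve_0\le P'$. Every nonexceptional user counted in the lemma then has $h_j(0)\le1$, and Lemma~\ref{lem:init}(iii) applies.

Otherwise, consider the users active just after $\tau^-$, and put
\[
X_j^*=X_j(\tau^-)+B_j(\tau_t)-B_j(\tau^-).
\]
A nonexceptional user counted in the lemma has $X_j^*\le w$. A nonexceptional user with $X_j^*<-w$ is revised in $(\tau^-,\tau_t]$, so there are at most $K(P'+\ve_t)$ of these.

For deterministic $\tau^-$ and $P'$, the $X_j^*$ are conditionally independent Gaussians of variance $P'$. Whatever their means,
\[
\Pr(X_j^*\le w)\le C\Pr(X_j^*<-w)+K^{-2}.
\]
Chernoff's bound, for all $\tau^-,P'\in K^{-1}\mathbb Z\cap[0,1]$, gives $\#\{X_j^*\le w\}\le C\#\{X_j^*<-w\}+C\ell^2\le LKP$.
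\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
The bound \eqref{eq:size} follows from \eqref{eq:psi} and Lemma~\ref{lem:gap} with $P=v_s$.

For \eqref{eq:bal}, put $\tau^*=\tau_t+\theta$. Apply It\^o's formula on $[\tau_s,\tau_t]$ to $K^{-1}\sum_{j\in U_s}\psi_n(\tau^*-\tau,X_j(\tau))$, stopping each term at the revision of its user. Since $\psi_n$ solves the heat equation, only a martingale and the jumps remain.

Split time into at most $C\ell$ windows $P\le\tau^*-\tau<2P$, with $P=2^i\theta$. We show that each window contributes at most
\[
\mathcal B=LP^{1-n/2}(P+K^{-1/2}).
\]
Let $I$ be the set counted by Lemma~\ref{lem:gap} at scale $2P$, so $|I|\le LKP$. Users outside $I$ are negligible by \eqref{eq:psi}. Let $F$ be the union of the $F_r$ with $s\le r<t$ and $\tau_r$ in the window. Then $|F|\le2KP$, and
\begin{equation}
\|M_{I,F}\|\le L(P+K^{-1/2})\le L\sqrt P .\label{eq:MP}
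\end{equation}

\emph{Martingale.} Its quadratic variation in the window is at most $LP^{2-n}/K$. The exponential martingale inequality gives the bound $LP^{1-n/2}/\sqrt K$. We impose it for all endpoints $\tau_s,\tau_t$ in $K^{-1}\mathbb Z$ and all $\tau^*$ in a grid of mesh $K^{-10}$. Equation \eqref{eq:bal} then extends to every $\theta$, because its terms have $\theta$-derivatives $O(K^3)$.

\emph{Corrections.} By \eqref{eq:corr}, they contribute at most $K^{-1}|I|P^{-n/2}L(P+K^{-1/2})\le\mathcal B$.

\emph{Drift.} Expand each drift jump to first order. The remainders add up to at most $CK^{-1}P^{-(n+1)/2}\|M_{I,F}\|^2|F|\le\mathcal B$. The linear terms add up to
\[
-\frac1K\sum_r\langle w(r),M\one_{F_r}\rangle,\qquad
w_j(r)=\one\{j\in I\cap U_r\}\,\psi_{n+1}(v_r,h_j(r)).
\]
We have $\|w(r)\|^2\le LKP^{1-n}$. For $r<r'$ in the window, put $\Delta=\tau_{r'}-\tau_r$. The Brownian tail bound, \eqref{eq:corr} and \eqref{eq:MP} give
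\[
\sum_{j\in I\cap U_{r'}}|h_j(r')-h_j(r)|^2\le L|I|\Delta+C\|M_{I,F}\|^2K\Delta\le LKP\Delta .
\]
Exactly $K(\tau_{r'+1}-\tau_{r+1})$ users belong to $U_r\setminus U_{r'}$. The derivative bounds \eqref{eq:psi} therefore imply
\begin{equation}
\|w(r')-w(r)\|^2\le LP^{-n}K(\tau_{r'+1}-\tau_r).\label{eq:w}
\end{equation}

We sum the linear terms by repeated bisection of the interval of stages, as in the construction of the Young integral. First replace every $w(r)$ by its value at the first stage of the window. The resulting sum is at most $LP^{1-n/2}\|M_{I,F}\|\le\mathcal B$ in modulus.

Bisecting a block updates this frozen value on the second half of the block. If the block contains $m$ revised users, \eqref{eq:w} shows that the sum changes by at most
\[
K^{-1}\cdot LP^{-n/2}\sqrt m\cdot\|M_{I,F}\|\sqrt m .
\]
The blocks of one level are disjoint, so each level costs at most $LK^{-1}P^{-n/2}\|M_{I,F}\||F|\le\mathcal B$. After at most $C\ell$ levels the original sum is recovered.
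\end{proof}

\end{document}
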